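\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{Sharp Thresholds for Distribution-Free Community Detection\\ with Noise That May Depend on the Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the distribution-free model one observes $A+W$. The weighted adjacency matrix $A$ has independent entries with block-constant means, and the noise matrix $W$ has independent centered entries. We ask how strong the signal must be for communities to be recovered better than chance when the dependence between $A$ and $W$ is arbitrary. We find the sharp worst-case threshold for a fixed number of linear-size communities with equal expected degrees, under a third-moment condition and a bound $\sigma^2$ on the sum of the two maximal variances. The threshold is a spin-glass ground-state energy, and exhaustive modularity maximization attains it. For two equal communities it is $2\sqrt2\,\mathsf p_*\sigma\approx2.16\sigma$, where $\mathsf p_*$ is the Parisi constant; independent Gaussian matrices give $\sigma$. For entries with constant variances $\sigma_A^2,\sigma_W^2$ and subexponential tails, the spectral threshold moves from $(\sigma_A^2+\sigma_W^2)^{1/2}$ to $(\sqrt{\sigma_A}+\sqrt{\sigma_W})^2$, and no smaller value works for all connectivity matrices, whatever the estimator. When $\sigma_A=\sigma_W$, a low-degree lower bound for testing reaches the spectral threshold. This indicates a computational gap already for two communities.
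\end{abstract}

\section{Introduction}
A central aim of the theory of community detection is to locate the signal strength at which recovery becomes possible. For the stochastic blockmodel (SBM) \cite{HLL} with two equal communities, the answer is the Kesten--Stigum threshold \cite{DKMZ,MNS15,Mas,MNS18}. Its analogue for Gaussian weights is the point where an eigenvalue leaves the bulk of the spectrum \cite{PWBM}. Recovery down to that point remains possible for independent weights with a common variance and otherwise arbitrary laws \cite{DHS}.

Qing \cite{Qing} introduced the Distribution-Free Model (DFM), which prescribes only the means of the independent edge weights. To allow for measurement error, the observation there is $\hat A=A+W$, where $W$ has independent centered entries. Qing showed that a spectral algorithm, DFA, is consistent for strong signals. The two maximal variances enter its error bound through $\sigma_A^2+\sigma_W^2$.

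However, measurement error may depend on the network being measured. The definition in \cite{Qing} places no condition on the joint law of $A$ and $W$, although the analysis treats them as independent. By the triangle inequality, dependence can cost only a constant factor in a bound on the spectral norm. At the recovery threshold that constant is the whole question. We show that dependence changes the threshold and also changes which method is optimal.

Let $\lambda\sqrt n$ be the spectral norm of the centered mean matrix. We assume a fixed number of linear-size communities with equal expected degrees. Our contributions are the following.

(i) Under $\sigma_A^2+\sigma_W^2\le\sigma^2$ and a third-moment condition, we find the sharp worst-case threshold for every connectivity matrix. Exhaustive modularity maximization attains it. For two equal communities it is $\lambda=2\sqrt2\,\mathsf p_*\sigma$ (Corollary \ref{cor} and Example \ref{two}).

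(ii) Below this threshold we couple Gaussian matrices $A$ and $W$ so that, for random labels, $\hat A$ is close in total variation to a matrix of i.i.d.\ centered Gaussians (Theorem \ref{lower}).

(iii) For constant variances and subexponential tails, the leading eigenvector succeeds above $\lambda=(\sqrt{\sigma_A}+\sqrt{\sigma_W})^2$. For every smaller $\lambda$ there is a connectivity matrix for which all estimators fail. For two equal communities, the information-theoretic threshold is $\sigma_A+(2+o(1))\sqrt{\sigma_A\sigma_W}$ as $\sigma_W/\sigma_A\to0$ (Theorems \ref{spectral} and \ref{tight}).

(iv) For two communities and $\sigma_A=\sigma_W$, polynomial tests of degree up to a small multiple of $n$ fail below the spectral threshold (Theorem \ref{lowdeg}).

All lower bounds use Gaussian entries and a coupling that depends on the labels.

\medskip\noindent\textbf{\textit{Notations.}}
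We write $M'$ for the transpose, $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. Symmetric $n\times n$ matrices carry the inner product $\langle X,Y\rangle=\frac12\sum_{i,j}X_{ij}Y_{ij}$. A GOE matrix $G$ is a standard Gaussian vector in this space. Its off-diagonal entries have variance $1$ and its diagonal entries have variance $2$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{The Distribution-Free Model with dependent noise}
Fix $K\ge2$ and $c_0>0$. Community $k$ has $n\pi_k$ nodes, where $\pi_k\ge c_0$. Let $\cL$ be the set of label vectors with these sizes. For $\ell\in\cL$ with membership matrix $Z\in\{0,1\}^{n\times K}$, and for a $K\times K$ matrix $M$, put $M^\ell=ZMZ'$. Define
\[
\cQ=\{Q\in\mathbb R^{K\times K}:Q=Q',\ Q\pi=0\},\qquad (M,Q)_\pi=\sum_{k,l}\pi_k\pi_lM_{kl}Q_{kl}.
\]
When expected degrees are equal, subtracting the common mean weight leaves a connectivity matrix $P\in\cQ$. We scale it so that $\|P^\ell\|=n$ and set
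\[
\Omega=\frac{\lambda}{\sqrt n}P^\ell,\qquad\lambda>0.
\]
Both $\pi$ and $P$ are known, and they may vary with $n$. The numbers $\sigma_A,\sigma_W>0$ are fixed, and
\[
\sigma_+=\sigma_A+\sigma_W,\qquad\sigma_-=|\sigma_A-\sigma_W|,\qquad\lambda_\pm=(\sqrt{\sigma_A}\pm\sqrt{\sigma_W})^2.
\]

\begin{Definition}
An \emph{instance} is a label vector $\ell$ together with a joint law of symmetric zero-diagonal matrices $A,W$ such that:
\begin{itemize}
\item the $A_{ij}$, $i<j$, are independent, with means $\Omega_{ij}$ and variances at most $\sigma_A^2$;
\item the $W_{ij}$, $i<j$, are independent, with means $0$ and variances at most $\sigma_W^2$.
\end{itemize}
We observe $\hat A=A+W$. The instance is \emph{Gaussian} if $A_{ij}\sim N(\Omega_{ij},\sigma_A^2)$ and $W_{ij}\sim N(0,\sigma_W^2)$. The pair $(A,W)$ need not be jointly Gaussian.
\end{Definition}

Let $\hat\ell$ be any labeling, with membership matrix $\hat Z$. We measure its agreement with $\ell$ by
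\[
\Delta(\ell,\hat\ell)=n^{-2}\|\bar Z'\hat Z\|_F^2\in[0,1],\qquad\bar Z=Z-\one\pi'.
\]
This is the squared distance between the normalized confusion matrix and the product of its marginals. An estimator achieves \emph{weak recovery} if $\PP(\Delta\ge c)\to1$ for some $c>0$. We call weak recovery \emph{impossible} if one can choose a Gaussian instance for each $\ell\in\cL$ so that, for $\ell$ uniform on $\cL$, every estimator has $\E\Delta\to0$.

Our setting and methods relate to earlier work as follows.
\begin{itemize}
\item Moitra, Perry and Wein \cite{MPW} showed that a monotone adversary strictly raises the threshold of the sparse SBM. Robust algorithms such as \cite{DdNS,MRW,HHMRS} tolerate a small fraction of corrupted edges. Here $W$ may change every entry, but taken alone it must be ordinary noise.
\item Dembo, Montanari and Sen \cite{DMS} showed that minimum bisection detects the two-community SBM of large degree above the Parisi value. Theorem \ref{upper} extends their argument. In the SBM that condition is stronger than necessary. Our main point is that it becomes necessary with dependent noise.
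\item Bandeira, Kunisky and Wein \cite{BKW} planted a Boolean vector in a GOE matrix without creating an outlier, and gave low-degree evidence that it is hard to detect. Theorem \ref{lowdeg} uses this idea with a different planted law.
\item The idea behind Lemma \ref{split}, and its use with log-concave conditional laws, appear in work on Talagrand's convexity problem \cite{Song,HST}. The disorder-chaos argument in the proof of Theorem \ref{lower} is Chatterjee's \cite{Cha}. We prove the versions we need.
\end{itemize}

We address three questions.
\begin{itemize}
\item[Q (1)] Which signal strength suffices for every joint law of $A$ and $W$?
\item[Q (2)] Is this strength necessary?
\item[Q (3)] How do DFA and other efficient methods compare?
\end{itemize}

\section{Method: modularity maximization}
For $Q\in\cQ$, the largest score that pure noise typically gives to a partition is the ground-state energy
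\[
e_n(Q)=n^{-3/2}\,\E\max_{\ell\in\cL}\sum_{i,j}G_{ij}Q^\ell_{ij}.
\]
Define
\begin{equation}\label{kappa}
\kappa_n=\min\{e_n(Q):Q\in\cQ,\ (P,Q)_\pi=1\},
\end{equation}
and let $Q_*$ be a minimizer. The next lemma shows that these are well defined.

\begin{Lemma}\label{width}
For large $n$, $c\|Q\|\le e_n(Q)\le C\|Q\|$ for all $Q\in\cQ$. Hence $c\le\kappa_n\le C$ and $\|Q_*\|\le C$.
\end{Lemma}

\begin{Algorithm}\label{alg}
Given $\hat A$, $\pi$ and $P$, output a maximizer $\hat\ell$ over $\tilde\ell\in\cL$ of the modularity
\[
S(\tilde\ell)=n^{-3/2}\sum_{i\ne j}\hat A_{ij}\,(Q_*^{\tilde\ell})_{ij}.
\]
\end{Algorithm}

The algorithm does not use $\lambda$, $\sigma_A$ or $\sigma_W$. It is an exhaustive search. Its analysis needs one moment condition.

\begin{Assumption}\label{third}
$\max_{i<j}\big(\E|A_{ij}-\Omega_{ij}|^3+\E|W_{ij}|^3\big)=o(\sqrt n)$.
\end{Assumption}

\begin{Lemma}\label{universal}
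Let $X$ be symmetric with zero diagonal. Suppose its entries above the diagonal are independent and centered, with variances at most $s^2=O(1)$ and third absolute moments uniformly $o(\sqrt n)$. If $Q\in\cQ$ and $\|Q\|\le C$, then
\[
2n^{-3/2}\max_{\ell\in\cL}\langle X,Q^\ell\rangle\le s\,e_n(Q)+o_P(1).
\]
\end{Lemma}

\begin{Theorem}\label{upper}
Fix $\varepsilon>0$ and let $\lambda\ge(1+\varepsilon)\sigma_+\kappa_n$. Algorithm \ref{alg} achieves weak recovery on every sequence of instances satisfying Assumption \ref{third}.
\end{Theorem}

\begin{Example}[Two equal communities]\label{two}
Here $\Omega=\lambda xx'/\sqrt n$ with $x\in\{\pm1\}^n$ balanced, and $Q_*=P$. The Parisi constant is \cite{Tal,AC}
\[
\mathsf p_*=\lim_{n\to\infty}n^{-3/2}\,\E\max_{x\in\{\pm1\}^n}\sum_{i<j}G_{ij}x_ix_j\approx0.7632.
\]
By sign symmetry the maximizer is uniform on the cube, up to a global sign. It can therefore be balanced by changing $O(\sqrt n)$ coordinates on average. Since $\E\|G\|^2=O(n)$, this costs $O(n^{5/4})$ in expectation. Hence $\kappa_n\to2\mathsf p_*$.
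\end{Example}

\begin{Example}[Planted partition]
For $K$ equal communities and $P=KI-\one\one'$, convexity and symmetry give $Q_*=P/(K-1)$. Algorithm \ref{alg} then maximizes the total weight inside the communities.
\end{Example}

\begin{Example}[Bernoulli weights]
Take the two-community SBM with edge probabilities $a/n>b/n$, where $d=(a+b)/2\to\infty$ and $d=o(n)$. Subtract $d/n$ and divide by $\sqrt{d/n}$. Then $\lambda=(a-b)/\sqrt{2(a+b)}$. If $\lambda$ is bounded, the variances are $1+o(1)$ and the third moments are $O(\sqrt{n/d})$, as Assumption \ref{third} requires.
\end{Example}

\section{Hidden communities}
To answer Q (2) we reverse the usual order of generation. We first draw pure noise and then choose labels that fit it. Given these labels, the matrix has a block-constant mean, and its fluctuation is more log-concave than a Gaussian. Such a fluctuation splits into two Gaussian parts.

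\begin{Lemma}\label{split}
Let $X\in\mathbb R^d$ have density proportional to $e^{-\|x\|^2/2-V(x)}$, where $V$ is finite and convex. Let $\xi$ be an independent standard Gaussian vector. If $0<a<2\sqrt{\sigma_A\sigma_W}$ and $b=(\sigma_+^2-a^2)^{1/2}$, then there is a coupling of standard Gaussian vectors $G_A,G_W$ with
\[
a(X-\E X)+b\xi\ \overset{d}{=}\ \sigma_AG_A+\sigma_WG_W.
\]
\end{Lemma}

For $Q\in\cQ$ and $a,b$ as in the lemma, consider the following process.
\begin{itemize}
\item[Step (a)] Draw independent GOE matrices $G$ and $\xi$.
\item[Step (b)] Draw $\ell\in\cL$ from the Gibbs law $p_Q(\ell\mid G)\propto\exp(n^{-1/2}\langle G,Q^\ell\rangle)$.
\item[Step (c)] Apply Lemma \ref{split} to the conditional law of $G$ given $\ell$. Off the diagonal, set $A=\Omega+\sigma_AG_A$ and $W=\sigma_WG_W$.
\end{itemize}
We will choose $Q$ so that $a\,\E[G\mid\ell]$ nearly equals $\Omega$ off the diagonal. Then $\hat A$ has nearly the law of the pure noise $aG+b\xi$.

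\begin{Theorem}\label{lower}
Fix $\varepsilon\in(0,1)$ and let $\lambda\le(1-\varepsilon)\,2\sqrt{\sigma_A\sigma_W}\,\kappa_n$. There is a Gaussian instance for each $\ell\in\cL$ such that, for uniform $\ell$:
\begin{itemize}
\item the law of $\hat A$ is within $Cn^{-1/2}$ in total variation of the off-diagonal part of $\sigma_+G$;
\item every estimator satisfies $\E\Delta(\ell,\hat\ell)\le Cn^{-c}$.
\end{itemize}
\end{Theorem}

Theorems \ref{upper} and \ref{lower} involve the arithmetic and geometric means of $\sigma_A$ and $\sigma_W$, so they meet when $\sigma_A=\sigma_W$. This gives the exact threshold in terms of the total variance used in \cite{Qing}.

\begin{Corollary}[Sharp threshold]\label{cor}
Fix $\sigma>0$ and $\varepsilon\in(0,1)$. Consider all instances with $\sigma_A^2+\sigma_W^2\le\sigma^2$ that satisfy Assumption \ref{third}.
\begin{itemize}
\item If $\lambda\ge(1+\varepsilon)\sqrt2\,\sigma\kappa_n$, then Algorithm \ref{alg} achieves weak recovery.
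\item If $\lambda\le(1-\varepsilon)\sqrt2\,\sigma\kappa_n$, then weak recovery is impossible.
\end{itemize}
\end{Corollary}

For the first claim use $\sigma_+\le\sqrt2\sigma$. For the second take $\sigma_A=\sigma_W=\sigma/\sqrt2$.

\section{Performance of efficient methods}
In this section $\lambda$ is fixed. DFA clusters the leading eigenvectors of $\hat A$. Let $v$ be a unit eigenvector for the eigenvalue of largest magnitude, and let $\Pi$ be the orthogonal projection onto the range of $\Omega$.

\begin{Assumption}\label{wigner}
For $i<j$, $\mathrm{Var}(A_{ij})=\sigma_A^2$ and $\mathrm{Var}(W_{ij})=\sigma_W^2$. The centered entries have uniformly subexponential tails.
\end{Assumption}

\begin{Theorem}\label{spectral}
Under Assumption \ref{wigner}, if $\lambda>\lambda_+$, then
\[
\|\Pi v\|^2\ge\Big(1-\frac{\lambda_+}{\lambda}\Big)\Big(1-\frac{\lambda_-}{\lambda}\Big)-o_P(1),
\]
and a randomized rounding of $v$ achieves weak recovery in polynomial time. If $\lambda<\lambda_+$, there are Gaussian instances with two equal communities for which $\|\Pi v\|=o_P(1)$.
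\end{Theorem}

For example, let $\sigma_A=1$ and $\sigma_W=0.1$. Independent noise raises the spectral threshold from $1$ to $1.005$. Dependent noise can raise it to $1.732$. The next theorem shows that other estimators cannot avoid this square-root effect.

\begin{Theorem}\label{tight}
Weak recovery is impossible in the following two cases.
\begin{itemize}
\item Case (I): $\sigma_A,\sigma_W$ are arbitrary, $\lambda<\lambda_+$, and $K$, $\pi$ and a rank-one $P$ are suitably chosen, depending only on $\lambda,\sigma_A,\sigma_W$.
\item Case (II): there are two equal communities, $\lambda\le\sigma_++2(1-\varepsilon)\sqrt{\sigma_A\sigma_W}$ for some $\varepsilon\in(0,1)$, and $\sigma_W/\sigma_A$ is below a positive constant depending only on $\varepsilon$.
\end{itemize}
\end{Theorem}

Thus, under Assumption \ref{wigner}, $\lambda_+$ is the smallest threshold that is valid for all connectivity matrices. It plays the role of the Kesten--Stigum bound for dependent noise.

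For two communities and $\sigma_A=\sigma_W$, an interval remains between $2\mathsf p_*\sigma_+$ and $\lambda_+=2\sigma_+$. We study it with the low-degree method \cite{KWB}.

\begin{Theorem}\label{lowdeg}
Let $x$ be uniform on $\{\pm1\}^n$ and let $\Omega=\lambda xx'/\sqrt n$, where
\[
\lambda<\sigma_++\frac{4\sigma_A\sigma_W}{\sigma_+}.
\]
There is a Gaussian instance for each $x$ such that every polynomial $f$ of degree at most $cn$ in the off-diagonal entries satisfies
\[
|\E f(\hat A)|\le C\big(\E f(\sigma_+G)^2\big)^{1/2}.
\]
\end{Theorem}

So no such polynomial separates $\hat A$ from pure noise by a growing number of standard deviations. The bound on $\lambda$ equals $\lambda_+$ when $\sigma_A=\sigma_W$. In contrast, $\max S$ is a consistent test statistic once $\lambda>2\mathsf p_*\sigma_+$. To see this, apply Lemma \ref{universal} to pure noise, and evaluate $S$ at a balanced vector nearest to $x$ in the planted model. Low-degree bounds are evidence of computational hardness, not a proof of it.

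\section{Conclusions}
For two communities and total variance $\sigma^2$, the worst-case thresholds for $\lambda/\sigma$, under the assumptions stated above, are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
&Any estimator&Spectral method and low-degree tests\\
\hline
Independent Gaussian $A,W$ \cite{PWBM,KWB}&$1$&$1$\\
Arbitrary dependence&$2\sqrt2\,\mathsf p_*\approx2.159$&$2\sqrt2\approx2.828$\\
\hline
\end{tabular}
\end{center}

Two questions remain open. For a given $P$ and a fixed ratio $\sigma_W/\sigma_A\ne1$, our information-theoretic bounds do not match in general. We also do not know whether the lower bounds can be attained with a Bernoulli matrix $A$.

\appendix
\section{Proofs}
We begin with three facts about $\Delta$. For $\ell,\tilde\ell\in\cL$, let $N=Z'\tilde Z/n-\pi\pi'$, so that $\Delta(\ell,\tilde\ell)=\|N\|_F^2$. For $Q,\tilde Q\in\cQ$,
\begin{equation}\label{F1}
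|\langle Q^\ell,\tilde Q^{\tilde\ell}\rangle|=\tfrac{n^2}{2}|\mathrm{tr}(QN\tilde QN')|\le\tfrac{n^2}{2}\|Q\|\|\tilde Q\|\,\Delta(\ell,\tilde\ell).
\end{equation}
If $\ell$ is fixed and $\tilde\ell$ is uniform on $\cL$, each entry of $nN$ is a centered hypergeometric variable. Hoeffding's inequality gives
\begin{equation}\label{F2}
\PP\big(n\Delta(\ell,\tilde\ell)>y\big)\le2K^2e^{-2y/K^2}.
\end{equation}
Finally, let $\ell_1,\ell_2$ be independent draws from the posterior of $\ell$ given an observation $Y$. For any estimator based on $Y$, Cauchy--Schwarz and $\|\hat Z\hat Z'\|_F\le n$ give
\begin{equation}\label{F3}
\E\Delta(\ell,\hat\ell)\le n^{-1}\big(\E\|\E[\bar Z\bar Z'\mid Y]\|_F^2\big)^{1/2}=\big(\E\Delta(\ell_1,\ell_2)\big)^{1/2}.
\end{equation}

\subsection{Proof of Lemma \ref{width}}
Each $\langle G,Q^\ell\rangle$ has variance $n^2(Q,Q)_\pi/2$, and $c_0^2\|Q\|^2\le(Q,Q)_\pi\le\|Q\|^2$. The upper bound follows from $|\cL|\le K^n$.

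By \eqref{F2}, a greedy selection gives $e^{cn}$ labelings with pairwise $\Delta\le c_0^2/2$. By \eqref{F1}, the corresponding Gaussians have correlations at most $1/2$. Sudakov's inequality gives the lower bound. The remaining claims follow from $c\le\|P\|\le C$.\qed

\subsection{Proof of Lemma \ref{universal}}
Let $f(X)$ be the normalized maximum in the statement. For $\gamma>0$ put
\[
f_\gamma(X)=\frac2{\gamma n}\log\sum_{\ell\in\cL}\exp\big(\gamma n^{-1/2}\langle X,Q^\ell\rangle\big).
\]
Then $0\le f_\gamma-f\le2\gamma^{-1}\log K$. The third derivative of $f_\gamma$ in any one entry is at most $C\gamma^2n^{-5/2}$ in absolute value.

Replace the entries one at a time by centered Gaussians with the same variances. By Taylor's formula, $\E f_\gamma$ changes in total by $\gamma^2n^{-1/2}o(\sqrt n)=o(1)$. Next add independent centered Gaussians to obtain $sG$. By convexity this cannot decrease $\E f_\gamma$. Since $\gamma$ is arbitrary, $\E f(X)\le s\,e_n(Q)+o(1)$.

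Finally, $f$ is $Cn^{-3/2}$-Lipschitz in each entry. The Efron--Stein inequality gives $\mathrm{Var}f(X)=O(1/n)$.\qed

\subsection{Proof of Theorem \ref{upper}}
At the true labels, the contributions of $A-\Omega$ and of $W$ each have mean zero and variance $O(1/n)$. Since $(P,Q_*)_\pi=1$,
\[
S(\ell)=\lambda+O(\lambda/n)+o_P(1).
\]
Apply Lemma \ref{universal} separately to $A-\E A$ and to $W$. This uses nothing about their joint law. Together with \eqref{F1}, it gives
\[
S(\hat\ell)\le C\lambda\Delta(\ell,\hat\ell)+\sigma_+\kappa_n+O(\lambda/n)+o_P(1).
\]
Since $S(\hat\ell)\ge S(\ell)$ and $\lambda\ge c$, we obtain $C\Delta(\ell,\hat\ell)\ge\varepsilon/(1+\varepsilon)-o_P(1)$.\qed

\subsection{Proof of Lemma \ref{split}}
Caffarelli's contraction theorem \cite{Caf} states that a law of this form is the image of the standard Gaussian law under a $1$-Lipschitz map $T$. Let $B^1,B^2,B^3$ be independent Brownian motions in $\mathbb R^d$. It\^o's formula, applied to the heat extension of $T$, gives
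\[
T(B^1_1)-\E T(B^1_1)=\int_0^1\Gamma_t\,dB^1_t,\qquad\|\Gamma_t\|\le1.
\]
Put $\Sigma_t=(a^2\Gamma_t\Gamma_t'+b^2I)^{1/2}$. Its eigenvalues lie in $[b,\sigma_+]\subset(\sigma_-,\sigma_+]$. By L\'evy's characterization,
\[
dB_t=\Sigma_t^{-1}(a\Gamma_t\,dB^1_t+b\,dB^2_t)
\]
defines a Brownian motion. The vector in the statement has the law of $\int_0^1\Sigma_t\,dB_t$.

For $s\in(\sigma_-,\sigma_+]$ there is a triangle with sides $s,\sigma_A,\sigma_W$. So
\[
\phi(s)=\frac{s^2+\sigma_A^2-\sigma_W^2}{2s},\qquad\chi(s)=\big(\sigma_A^2-\phi(s)^2\big)^{1/2}
\]
are real, and $(s-\phi(s))^2+\chi(s)^2=\sigma_W^2$. Define
\begin{align*}
\sigma_AG_A&=\int_0^1\phi(\Sigma_t)\,dB_t+\int_0^1\chi(\Sigma_t)\,dB^3_t,\\
\sigma_WG_W&=\int_0^1\big(\Sigma_t-\phi(\Sigma_t)\big)\,dB_t-\int_0^1\chi(\Sigma_t)\,dB^3_t.
\end{align*}
The two martingales have quadratic variations $\sigma_A^2tI$ and $\sigma_W^2tI$. By L\'evy's characterization, $G_A$ and $G_W$ are standard Gaussian. The two right sides add up to $\int_0^1\Sigma_t\,dB_t$.\qed

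\subsection{Proof of Theorem \ref{lower}}
Set $a=2\sqrt{(1-\varepsilon)\sigma_A\sigma_W}$, $b=(\sigma_+^2-a^2)^{1/2}$ and $m=\lambda/a$. Then $m\le\sqrt{1-\varepsilon}\,\kappa_n$ and $a^2/\sigma_+^2\le1-\varepsilon$.

\medskip\noindent\emph{Step 1: choice of $Q$.}
On $\cQ$ consider the smooth function
\[
F(Q)=\frac2n\,\E\log\sum_{\ell\in\cL}\exp\big(n^{-1/2}\langle G,Q^\ell\rangle\big)-m(P,Q)_\pi.
\]
The first term is at least $e_n(Q)$, and \eqref{kappa} gives $\kappa_n(P,Q)_\pi\le e_n(Q)$. By Lemma \ref{width},
\[
F(Q)\ge(1-\sqrt{1-\varepsilon})\,e_n(Q)\ge c\|Q\|.
\]
Also $F(0)\le2\log K$. So $F$ has a minimizer $Q$ with $\|Q\|\le C_1$, where $C_1\ge1$ does not depend on $n$. We use this $Q$ in Steps (a)--(c).

By permutation symmetry, $\ell$ is uniform on $\cL$. Given $\ell$, the density of $G$ with respect to the GOE law is proportional to $p_Q(\ell\mid G)$. The function $-\log p_Q(\ell\mid G)$ is a log-sum-exp minus a linear function, so it is convex in $G$. Hence Lemma \ref{split} applies, and Step (c) produces a Gaussian instance.

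\medskip\noindent\emph{Step 2: the conditional mean.}
Let $H=\E[G\mid\ell]-mn^{-1/2}P^\ell$. We have
\begin{equation}\label{grad}
\nabla_G\log p_Q(\ell\mid G)=n^{-1/2}\Big(Q^\ell-\sum_{\tilde\ell}p_Q(\tilde\ell\mid G)Q^{\tilde\ell}\Big).
\end{equation}
By Gaussian integration by parts, $\E[G\mid\ell]$ is the conditional mean of \eqref{grad}. Therefore $H\one=0$, and all entries of $H$ are $O(n^{-1/2})$.

Stationarity of $F$ at $Q$ says that $2n^{-3/2}\E\langle G,\tilde Q^\ell\rangle=m(P,\tilde Q)_\pi$ for every $\tilde Q\in\cQ$. By symmetry the same identity holds conditionally on each $\ell$. That is, $\langle H,\tilde Q^\ell\rangle=0$.

Every symmetric $K\times K$ matrix has the form $\tilde Q+z\one'+\one z'$ with $\tilde Q\in\cQ$. Since $H\one=0$, it follows that every block of $H$ sums to zero. Moreover, $H$ is invariant under permutations that preserve $\ell$. So $H_{ij}=0$ between communities, and $H_{ij}=-H_{ii}/(n\pi_k-1)$ for distinct $i,j$ in community $k$. Thus
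\[
\sum_{i<j}H_{ij}^2=O(1/n).
\]

Put $Y=aG+b\xi$, which has the law of $\sigma_+G$. Off the diagonal, $(\ell,\hat A)$ has the law of $(\ell,Y-aH)$. Condition on $(\ell,G)$ and compare the two shifts of the Gaussian $b\xi$. This shows that the off-diagonal laws of $(\ell,\hat A)$ and $(\ell,Y)$ are within $O(n^{-1/2})$ in total variation. The first claim follows, and it suffices to prove the second for estimators based on $Y$.

\medskip\noindent\emph{Step 3: the labels cannot be estimated.}
Under $\E_s$, let $G_1,G_2$ be jointly Gaussian GOE matrices with entrywise correlation $s$. Given them, draw $\ell_i\sim p_Q(\cdot\mid G_i)$ independently. Two posterior draws given $Y$ have this law with $s=a^2/\sigma_+^2$. By \eqref{F3}, it is enough to bound
\[
\varphi(s)=\E_s\Delta(\ell_1,\ell_2)\qquad\text{for }s\le1-\varepsilon.
\]

For $t\ge0$ let $\Phi(s,t)=\E_se^{tn\Delta(\ell_1,\ell_2)}$. Let $\tilde\ell_i$ be a second independent draw from $p_Q(\cdot\mid G_i)$. Gaussian interpolation and \eqref{grad} give
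\[
\partial_s\Phi=n^{-1}\E_s\Big[e^{tn\Delta(\ell_1,\ell_2)}\big\langle Q^{\ell_1}-Q^{\tilde\ell_1},\,Q^{\ell_2}-Q^{\tilde\ell_2}\big\rangle\Big].
\]
Bound the four inner products by \eqref{F1}. Each of the four pairs has the law of $(\ell_1,\ell_2)$. Also $\E[Ve^{tU}]\le\E[Ue^{tU}]$ whenever $U$ and $V$ have the same law, by the rearrangement inequality. Hence
\[
\partial_s\Phi\le2C_1^2\,\partial_t\Phi.
\]
So $\Phi(s,K^{-2}-2C_1^2s)$ is nonincreasing in $s$ while its second argument is nonnegative. At $s=0$ the labels are independent and uniform, and \eqref{F2} gives $\Phi(0,K^{-2})\le1+2K^2$. With $s_0=(2C_1K)^{-2}$ we get $\Phi(s_0,K^{-2}/2)\le1+2K^2$. Therefore $\varphi(s_0)\le C/n$.

Now expand the matrix-valued function $n^{-1}\E[\bar Z\bar Z'\mid G]$ in Hermite polynomials. This gives $\varphi(s)=\sum_{d\ge0}w_ds^d$, with $w_d\ge0$ and $\sum_dw_d\le1$. So $\varphi$ is nondecreasing, and for $s\ge s_0$ H\"older's inequality yields
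\[
\varphi(s)\le\varphi(s_0)^{\log s/\log s_0}.
\]
Thus $\varphi(1-\varepsilon)\le Cn^{-c}$.\qed

\subsection{Proof of Theorem \ref{spectral}}
Let $\sigma_1\ge\sigma_2$ be the numbers $\sigma_A,\sigma_W$ in decreasing order, and put $\Theta=\Omega/\sqrt n$. Up to a diagonal matrix of norm $o_P(1)$, the matrix $\hat A/\sqrt n$ equals
\[
Y=\Theta+\sigma_1X_1+\sigma_2X_2.
\]
Here each $X_i$ is a Wigner matrix with off-diagonal variance $1/n$. We use the following consequence of \cite{KY}. For such a matrix with subexponential entries, $\|X_i\|\to2$ in probability. If $\Theta$ is deterministic, of bounded rank, and $\|\Theta\|=\lambda>|s|$, then $\|\Theta+sX_i\|\to\lambda+s^2/\lambda$ in probability.

\medskip\noindent\emph{The case $\lambda>\lambda_+$.}
If $\sigma_->0$, take norms in the convex combination
\[
\Theta+\sigma_-X_1=\frac{\sigma_-}{\sigma_1}\,Y+\frac{\sigma_2}{\sigma_1}\,(\Theta-\sigma_-X_2).
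\]
This gives $\|Y\|\ge\lambda+\sigma_-^2/\lambda-o_P(1)$. If $\sigma_-=0$, the same bound follows by testing $Y$ on a leading eigenvector of $\Theta$. On the other hand,
\[
\|Y\|\le|v'Yv|+o_P(1)\le\lambda\|\Pi v\|^2+2\sigma_++o_P(1).
\]
The stated bound follows from $\lambda^2-2\sigma_+\lambda+\sigma_-^2=(\lambda-\lambda_+)(\lambda-\lambda_-)$.

For the rounding, let $y_i$ be $\sqrt n\,v_i$ clipped to $[-T,T]$. Independently for each $i$, assign label $1$ with probability $(1+y_i/T)/2$, and label $2$ otherwise. The unit vector $z=\Pi v/\|\Pi v\|$ is constant on communities and orthogonal to $\one$. So $z=\bar Z\alpha/\sqrt n$ with $\|\alpha\|\le C$. Since $\|v-y/\sqrt n\|_1\le\sqrt n/T$, clipping changes $z'v$ by at most $C/T$. For a large constant $T$, with probability tending to one,
\[
C\sqrt{n\Delta(\ell,\hat\ell)}\ \ge\sum_{i:\hat\ell(i)=1}z_i=\frac{z'y}{2T}+O_P(1)\ \ge\ c\sqrt n.
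\]

\medskip\noindent\emph{The $L$-step coupling.}
Let $\Theta=\lambda uu'$ with $\|u\|=1$. Tridiagonalization starting from $u$ \cite{DE} writes $G/\sqrt n=OJO'$. Here $O$ is uniform among orthogonal matrices with first column $u$, and $J$ is tridiagonal and independent of $O$. The diagonal entries $a_j\sim N(0,2/n)$ and off-diagonal entries $b_j\sim\chi_{n-j}/\sqrt n$ of $J$ are independent.

Let $D$ be diagonal with $D_{jj}=(-1)^{\min(j-1,L)}$, and set
\[
X_1=OJO',\qquad X_2=ODJDO'.
\]
Since $OD$ has the law of $O$, both are normalized GOE matrices. So this is a Gaussian instance. The matrix $O'YO$ is tridiagonal. Its diagonal entries are $\sigma_+a_j$, with $\lambda$ added to the first. Its off-diagonal entries are $\sigma_-b_j$ for $j\le L$ and $\sigma_+b_j$ for $j>L$.

\medskip\noindent\emph{The case $\lambda<\lambda_+$.}
Take $u=x/\sqrt n$ and $L=\lfloor\sqrt n\rfloor$. The trailing block of $O'YO$ shows that $\|Y\|\ge2\sigma_+-o_P(1)$.

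Each fixed leading block converges to the corresponding block of the Jacobi operator with diagonal $(\lambda,0,0,\dots)$ and constant off-diagonal $\sigma_-$. That operator has norm $\varrho=\bar\lambda+\sigma_-^2/\bar\lambda$, where $\bar\lambda=\max(\lambda,\sigma_-)$. Since $\lambda_-<\bar\lambda<\lambda_+$, we have $\varrho<2\sigma_+$. For every fixed $j$,
\[
|u'v|\le\frac{\|\hat A^ju\|}{\|\hat A\|^j}\le\Big(\frac{\varrho}{2\sigma_+}\Big)^j+o_P(1).
\]
Letting $j\to\infty$ completes the proof.\qed

\subsection{Proof of Theorem \ref{tight}}
If $\sigma_A=\sigma_W$, first lower $\sigma_W$ slightly. It can be restored at the end by adding independent noise. Rescale so that $\sigma_+=1$. Put $\beta=\sigma_-\in(0,1)$ and $\delta=\sqrt{1-\beta^2}$, so that $\lambda_+=1+\delta$.

Replacing $\hat A$ by $s\hat A+\sqrt{1-s^2}\,G$ off the diagonal, with $G$ independent and $0<s<1$, gives a Gaussian instance with signal $s\lambda$. It cannot help an estimator. So we may assume
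\[
\lambda=1+\vartheta\delta,\qquad0<\vartheta<1.
\]
In Case (II), $\vartheta=1-\varepsilon$ and $\delta$ is small. We use the $L$-step coupling with $L$ independent of $n$, and we reveal the full matrix $Y$ to the estimator.

\medskip\noindent\emph{Step 1: choice of $L$.}
Let $J_\infty$ be the Jacobi operator with diagonal $(\lambda,0,0,\dots)$, whose first $L$ off-diagonal entries equal $\beta$ and whose others equal $1$. Let $p_0=1,p_1,\dots$ be its orthonormal polynomials, and put
\[
h(t)=p_L^2-tp_Lp_{L+1}+p_{L+1}^2.
\]
With the convention $p_{-1}=\lambda/\beta$, the recurrence is $\beta p_{j+1}=tp_j-\beta p_{j-1}$ for $0\le j<L$, followed by $p_{L+1}=tp_L-\beta p_{L-1}$. The quantity $\beta^2p_j^2-t\beta p_jp_{j-1}+\beta^2p_{j-1}^2$ is therefore the same for all $0\le j\le L$. Evaluating it at $j=0$ gives
\begin{equation}\label{h}
h(t)=\lambda(t_0-t)+\delta^2p_L(t)^2,\qquad t_0=\lambda+\beta^2/\lambda\in[2-\delta^2,2].
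\end{equation}

Let $w=\beta/\lambda<1$. Then $p_j(t_0)=w^j>0$ for $j\le L$, so all zeros of $p_L$ lie below $t_0$. Write a dot for $d/dt$, and set $\alpha_0=p_L(t_0)$ and $\alpha_1=\delta^2\dot p_L(t_0)$. The Christoffel--Darboux identity is $\beta(\dot p_jp_{j-1}-p_j\dot p_{j-1})=\sum_{i<j}p_i^2$. Evaluate it at $t_0$, divide by $p_jp_{j-1}$, and sum over $1\le j\le L$. This yields
\begin{equation}\label{cd}
\frac{4\alpha_0\alpha_1}{\lambda}=\Big(\frac{2\delta}{\lambda-\beta^2/\lambda}\Big)^2\big[1-w^{2L}-L(1-w^2)w^{2L}\big].
\end{equation}
The first factor exceeds $1$ because $\lambda<1+\delta$. Fix $L$ so large that \eqref{cd} exceeds $1$.

To the right of its largest zero, $p_L$ is increasing and convex. Hence $|p_L(t_0+\delta^2y)|\ge(\alpha_0+\alpha_1y)_+$ for all real $y$. For $y\ge0$ we also have $(\alpha_0+\alpha_1y)^2\ge4\alpha_0\alpha_1y$. So \eqref{h} gives
\[
h(t_0+\delta^2y)\ge\delta^2\big[(\alpha_0+\alpha_1y)_+^2-\lambda y\big]\ge c\,\delta^2(1+|y|).
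\]
In particular,
\begin{equation}\label{hpos}
h(t)>0\quad\text{and}\quad h(t)\ge c\,|2-t|\qquad\text{for all real }t.
\end{equation}

In Case (II), take $L=\lceil T/\delta\rceil$. As $\delta\to0$, we have $\alpha_0\to e^{-\vartheta T}$, and \eqref{cd} tends to $\vartheta^{-2}[1-(1+2\vartheta T)e^{-2\vartheta T}]$. This exceeds $1$ for a large $T=T(\varepsilon)$. So in Case (II) the constant $c$ in \eqref{hpos} depends only on $\varepsilon$.

An eigenvalue $t$ of $J_\infty$ outside $[-2,2]$ would have a geometrically decaying eigenvector. Then $p_{L+1}(t)=zp_L(t)$ with $z+1/z=t$, and so $h(t)=0$. By \eqref{hpos} there is no such eigenvalue.

We now use two standard facts about Jacobi operators that are eventually free and have no eigenvalue outside $[-2,2]$. The spectral measure is $h^{-1}d\mu$, where $\mu$ is the semicircle law on $[-2,2]$ (the Bernstein--Szeg\H{o} formula \cite{Sim}). The sum rule of \cite{KS} states that $\frac12\int\log h\,d\mu$ equals $\frac14\sum a_j^2+\frac12\sum(b_j^2-1-\log b_j^2)$, where $a_j,b_j$ are the diagonal and off-diagonal entries. For $J_\infty$ these facts give
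\begin{equation}\label{sumrule}
\int\frac{d\mu}{h}=1,\qquad\frac12\int\log h\,d\mu=\cI:=\frac{\lambda^2}4+\frac L2(\beta^2-1-\log\beta^2).
\end{equation}

\medskip\noindent\emph{Step 2: the likelihood ratio.}
From now on, $a_j,b_j$ denote the entries of the tridiagonal form of $Y$ started from $u$. The density of the planted law of $Y$ with respect to the law of $G/\sqrt n$ is
\[
\Lambda_u=\exp\Big(\frac{n\lambda a_1}{2}-\frac{n\lambda^2}{4}\Big)\prod_{j\le L}\beta^{-(n-j)}\exp\Big(-\frac{nb_j^2}{2}(\beta^{-2}-1)\Big).
\]
Let $\eta_n\to0$ slowly. Call $(u,Y)$ \emph{typical} if the following hold:
\begin{itemize}
\item $\|Y\|\le5$, and the empirical spectral law of $Y$ is within L\'evy distance $\eta_n$ of $\mu$;
\item for $j\le L$, the numbers $a_j,b_j$ are within $\eta_n$ of the corresponding entries of $J_\infty$.
\end{itemize}
The planted pair is typical with probability $1-o(1)$, since $Y-X_1$ has bounded rank and $\lambda<2$. For typical pairs, $\|p_L(Y)u\|=1+o(1)$. With \eqref{h}, this gives
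\begin{equation}\label{typ}
\Lambda_u=e^{n\cI+o(n)},\qquad u'h(Y)u=1+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: two typical vectors.}
Let $u,\tilde u$ be unit vectors with $|u'\tilde u|=r$. Let $\Psi(r)$ be the probability that both are typical for $Y=G/\sqrt n$, and put $\Xi(r)=2\cI+n^{-1}\log\Psi(r)$. We claim that, uniformly in $r$,
\begin{align}
\Xi(r)&\le2\cI-\frac{\lambda^2}{2(1+r^2)}+o(1),\label{far}\\
\Xi(r)&\le-\tfrac12\log(1-r^2)-c_1r^3+o(1)\qquad(r<1),\label{near}
\end{align}
where $c_1>0$ depends only on the constant in \eqref{hpos}.

The variable $u'Yu+\tilde u'Y\tilde u$ has law $N(0,4(1+r^2)/n)$. On the event in question it is at least $2\lambda-o(1)$. This proves \eqref{far}.

For \eqref{near}, we may assume $u'\tilde u=r$. By rotation invariance we may fix $Y$, satisfying the first typicality condition, and rotate the two vectors at random. Then $z_\pm=(u\pm\tilde u)/\sqrt{2(1\pm r)}$ is a uniform orthonormal pair. For positive definite $M_\pm$ of bounded norm,
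\begin{equation}\label{frame}
\E\exp\Big(-\frac n2\big(z_+'M_+z_++z_-'M_-z_--2\big)\Big)\le e^{o(n)}\det(M_+M_-)^{-1/2}.
\end{equation}
To see this, obtain $z_\pm$ by Gram--Schmidt from independent vectors $g_\pm\sim N(0,I/n)$. Their Gram matrix is independent of $z_\pm$, and it is within $n^{-1/3}$ of the identity with probability at least $1/2$. Restrict to this event in the product of the identities $\E e^{-ng_\pm'(M_\pm-I)g_\pm/2}=\det M_\pm^{-1/2}$.

For $\tau\ge0$, take $M_+=(1+r)h(Y)$ and $M_-=(1-r)(h(Y)+2\tau I)$. If both vectors are typical, \eqref{typ} gives
\[
z_+'M_+z_++z_-'M_-z_-=2+2\tau(1-r)+o(1).
\]
Markov's inequality, \eqref{frame} and \eqref{sumrule} now yield
\[
\Xi(r)\le-\tfrac12\log(1-r^2)-\tau r+\frac12\int\Big[\frac{2\tau}h-\log\Big(1+\frac{2\tau}h\Big)\Big]d\mu+o(1).
\]
We have $y-\log(1+y)\le\min(y,y^2)$, and the density of $\mu$ is at most $\sqrt{2-t}$. By \eqref{hpos}, the integral term is at most $C\tau^{3/2}$. Choosing $\tau=r^2/(4C^2)$ proves \eqref{near}.

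\medskip\noindent\emph{Step 4: the labels.}
For an integer $m\ge1$, take $K=m+1$ and
\[
\pi_k=\binom mk2^{-m},\qquad\theta_k=\frac{2k-m}{\sqrt m},\qquad P_{kl}=\theta_k\theta_l\qquad(0\le k,l\le m).
\]
Let $n$ be a multiple of $2^m$, and put $u_i=\theta_{\ell(i)}/\sqrt n$. Case (II) is $m=1$.

Let $R=u'\tilde u$ for two independent uniform labelings. Let $U,\tilde U$ be independent copies of $\theta_k$ with $k\sim\pi$. These variables are symmetric and $1$-subgaussian. Uniform labels are i.i.d.\ labels conditioned on an event of probability $e^{-o(n)}$. So Chernoff bounds for i.i.d.\ labels apply, up to a factor $e^{o(n)}$.

We show that the exponent
\[
\Upsilon(r)=\Xi(r)+n^{-1}\log\PP(|R|\ge r)
\]
is eventually below a negative constant on each interval $[\eta,1]$ with $\eta>0$.

\emph{Small $r$.} We have $\E e^{rU\tilde U}\le(1-r^2)^{-1/2}$. With \eqref{near}, this gives, for $r\le1/2$,
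\[
\Upsilon(r)\le-r^2-\log(1-r^2)-c_1r^3+o(1)\le r^4-c_1r^3+o(1).
\]
This handles $r\le r_0:=\min(1,c_1)/2$, for every $m$.

\emph{Large $r$, Case (II).} Here $\PP(|R|\ge r)\le e^{-nr^2/2+o(n)}$. Also $2\cI=\lambda^2/2+O(L\delta^4)=1/2+O(\delta)$. By \eqref{far},
\[
\Upsilon(r)\le-\frac{r^4}{2(1+r^2)}+O(\delta)+o(1).
\]
Since $r_0$ depends only on $\varepsilon$, this is negative on $[r_0,1]$ for small $\delta$.

\emph{Large $r$, Case (I).} For $r<1$ put
\[
\phi_r(y,\tilde y)=\frac{2ry\tilde y-r^2(y^2+\tilde y^2)}{2(1-r^2)}.
\]
Because $u$ and $\tilde u$ are unit vectors, $R\ge r$ implies $\sum_i\phi_r(\sqrt n\,u_i,\sqrt n\,\tilde u_i)\ge0$. Hence
\[
n^{-1}\log\PP(|R|\ge r)\le\log\E e^{\phi_r(U,\tilde U)}+o(1).
\]
As $m\to\infty$, the central limit theorem gives $\E e^{\phi_r(U,\tilde U)}\to\sqrt{1-r^2}$, uniformly on compact subsets of $[0,1)$. The required uniform integrability follows from $\phi_r\le(y^2+\tilde y^2)/4$ and subgaussianity.

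Fix $r_1\in(r_0,1)$ with $\frac12\log(1-r_1^2)<-2\cI-1$, and then take $m$ large. On $[r_0,r_1]$, \eqref{near} gives $\Upsilon\le-c_1r_0^3/2+o(1)$. On $[r_1,1]$, use $\Xi\le2\cI$ and the tail bound at $r_1$.

\medskip\noindent\emph{Step 5: conclusion.}
Let $\Lambda$ be the prior average of $\Lambda_u$, and let $\ell_1,\ell_2$ be two posterior draws. The triple $(Y,\ell_1,\ell_2)$ has density $\Lambda_{u_1}\Lambda_{u_2}/\Lambda$ with respect to the product of the law of $G/\sqrt n$ and two copies of the prior. With probability $1-o(1)$, both pairs $(u_i,Y)$ are typical and $\Lambda\ge1/n$. So, for $\eta>0$,
\[
\PP\big(\Delta(\ell_1,\ell_2)>\eta\big)\le o(1)+e^{o(n)}\,\E_{\mathrm{prior}}\big[e^{n\Xi(|R|)};\ \Delta(\ell_1,\ell_2)>\eta\big].
\]
Take $0<r_2\le1/2$ with $r_2^2\le\eta/K^2$. The part with $|R|\ge r_2$ is exponentially small by Step 4, since $R$ takes $O(n)$ values. On $|R|<r_2$, \eqref{near} gives $\Xi\le r_2^2+o(1)$, so that part is exponentially small by \eqref{F2}. Hence $\E\Delta(\ell_1,\ell_2)\to0$, and \eqref{F3} finishes the proof.\qed

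\subsection{Proof of Theorem \ref{lowdeg}}
Rescale so that $\sigma_+=1$, and choose $0<\gamma<4\sigma_A\sigma_W\le1$ with $\lambda<1+\gamma$. Put $u=x/\sqrt n$. Let $\mathcal P_u$ be the orthogonal projection onto the space of matrices $uz'+zu'$ with $z\perp u$. Given $x$, let $Y$ be Gaussian with mean $\Omega$ and covariance $I-\gamma\mathcal P_u$.

Apply Lemma \ref{split} with $\gamma<a^2<4\sigma_A\sigma_W$ and $X\sim N(0,I-\gamma a^{-2}\mathcal P_u)$. It shows that the off-diagonal part of $Y$ is the observation of a Gaussian instance.

Let $v_d$ be the sum of $(\E H(Y))^2$ over the orthonormal Hermite polynomials $H$ of total degree $d$. By Cauchy--Schwarz, it suffices to bound $\sum_{d\le D}v_d$ for $D=\lfloor cn\rfloor$.

\medskip\noindent\emph{Step 1: a generating function.}
Let $\xi$ be an independent GOE matrix and put $\zeta=\Omega+i\sqrt\gamma\,\mathcal P_u\xi$. The monic Hermite polynomials satisfy $\E\,\mathrm{He}_\alpha(Y)=\E\zeta^\alpha$, as one sees from their generating function. Hence $v_d=\E\langle\zeta,\tilde\zeta\rangle^d/d!$, where $\tilde\zeta$ is an independent copy and the product is bilinear.

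Put $R=u'\tilde u$ and $q=2R^2-1$. Decompose $\mathbb R^n$ into a plane containing $u,\tilde u$ and its complement. Given the labels, this expresses the product through independent standard normal variables:
\[
\langle\zeta,\tilde\zeta\rangle\overset d=\frac{\lambda^2nR^2}2+i\lambda R\sqrt{\gamma n(1-R^2)}\,(g_0-\tilde g_0)-\gamma q\,g_0\tilde g_0-\gamma R\sum_{j=1}^{n-2}g_j\tilde g_j.
\]
For small $t$, Gaussian integration gives the conditional generating function
\[
k(t,R)=(1-t^2\gamma^2R^2)^{-(n-2)/2}(1-t^2\gamma^2q^2)^{-1/2}\exp\Big(\frac{\lambda^2nR^2\,t(1-t\gamma)}{2(1-t\gamma q)}\Big).
\]
So $v_d$ is the coefficient of $t^d$ in $\E k(t,R)$.

Set $y=\sqrt n\,R$ and write $k=e^{\psi(t)y^2/2}B(t,y)$, where
\[
\psi(t)=t^2\gamma^2+\lambda^2t\,\frac{1-t\gamma}{1+t\gamma},\qquad1-\psi(t)=\frac{1-t\gamma}{1+t\gamma}\big[(1+t\gamma)^2-\lambda^2t\big].
\]
The roots of the bracket have product $\gamma^{-2}>1$. If they are not real, both have modulus $1/\gamma$. If they are real, both are positive, and they lie on the same side of $1$ because $\lambda<1+\gamma$. So both exceed $1$. Thus, for some $t_1\in(1,1/\gamma)$, the function $\nu(t)=(1-\psi(t))^{-1/2}$ is analytic and bounded on $|t|\le t_1$.

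\medskip\noindent\emph{Step 2: coefficient bounds.}
For $|t|\le t_1$ and complex $|y|\le c\sqrt n$, the function $B$ is analytic and $|B|\le Ce^{C|y|^4/n}$. The function $e^{-y^2/2}\cosh(y/\sqrt n)^n$ obeys the same bound. Write
\[
B(t,y)=\sum_jB_j(t)y^j,\qquad e^{-y^2/2}\cosh(y/\sqrt n)^n=\sum_j\omega_jy^j.
\]
Choose the constant in $D=\lfloor cn\rfloor$ small. Cauchy's estimate on the circle $|y|=(nj)^{1/4}$ then gives
\begin{equation}\label{coef}
|B_j(t)|+|\omega_j|\le C^{j+1}(nj)^{-j/4}\qquad(0\le j\le2D),
\end{equation}
with the convention $0^0=1$.

The variable $\sqrt n\,R$ is a normalized sum of $n$ independent signs. Comparing moment generating functions shows that, for every polynomial $f$ and $g\sim N(0,1)$,
\[
\E f(\sqrt n\,R)=\sum_{j\le\deg f}\omega_j\,\E[\mathrm{He}_j(g)f(g)].
\]
Both $k$ and $B$ are power series in $t$ and $ty^2$. So their coefficients of $t^d$ are polynomials in $y$ of degree at most $2d$. For small $t$, we also have $\E[f(g)e^{\psi g^2/2}]=\nu\,\E f(\nu g)$. Therefore, for $d\le D$, the number $v_d$ is the coefficient of $t^d$ in
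\[
F(t)=\nu(t)\sum_{j,l\le2D}\omega_jB_l(t)\,\E\big[\mathrm{He}_j(\nu(t)g)\,(\nu(t)g)^l\big].
\]
This function is analytic on $|t|\le t_1$.

By the identity $\mathrm{He}_j(z)=\E(z+i\tilde g)^j$ and Cauchy--Schwarz, the last expectation is at most $C^{j+l}j^{j/2}l^{l/2}$ in modulus. With \eqref{coef}, this gives
\[
|F(t)|\le C\Big(\sum_{j\le2D}(Cj/n)^{j/4}\Big)^2\le C\qquad(|t|\le t_1),
\]
once $D/n$ is a small enough constant. Cauchy's estimate now yields $v_d\le Ct_1^{-d}$ for $d\le D$. Since $t_1>1$, the sum $\sum_{d\le D}v_d$ is bounded.\qed

\end{document}
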